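# How Many Privacy Levels Are Perfectly Fair in Selection Problems?

Claude

*Autonomous unpublished manuscript*

## Abstract

Scores from learned models often decide who receives one of a few jobs, loans, or seats. Khalili, Zhang, Abroshan and Sojoudi showed that choosing $m$ of $n$ applicants with the exponential mechanism can satisfy equal opportunity exactly, if the privacy parameter $\epsilon$ takes a suitable value. We ask how many such values there are. For groups whose qualified members have different score distributions, the number is finite unless exactly half of the pool is selected. In that case, every value can be fair. When $m<n/2$ and the two distribution functions cross once, there is at most one fair value satisfying
$$\epsilon/2+\operatorname{arsinh}(\epsilon/2)\le \ln\frac{n-m}{m}.$$
This threshold is sharp for every such $n$ and $m$, and beyond it there can be arbitrarily many fair values. At low acceptance rates, we also determine the threshold for any fixed number of crossings up to an additive constant. Finally, we show that below the threshold the fair value increases with the number of positions.

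## 1 Introduction

Employers, lenders, and universities use trained models to score applicants, and they can usually accept only a few. This raises two concerns. Qualified members of different social groups may have different chances of acceptance, which violates *equal opportunity* (Hardt, Price, and Srebro 2016). The announced decisions may also disclose the applicants' data, a risk that *differential privacy* controls through randomization (Dwork et al. 2006).

Khalili et al. (2021) observed that the same randomization can address both concerns. They select applicants with the exponential mechanism (McSherry and Talwar 2007) and study the gap $\gamma(\epsilon)$ between the acceptance probabilities of qualified members of two groups. For small $\epsilon$, the mechanism favors the group with the higher mean score. For large $\epsilon$, it favors the group that does better under deterministic ranking. If these are different groups, then $\gamma(\epsilon_o)=0$ for some $\epsilon_o>0$. We call such a value a *fair level*.

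In this paper, we count the fair levels. Under a standard assumption, accuracy increases with $\epsilon$, so a decision-maker wants the largest fair level within the privacy budget. Having found one, the decision-maker needs to know whether a better one exists. It also matters whether fair levels are isolated, or whether perfect fairness can survive a change of budget.

**Related work.** The closest work is Khalili et al. (2021). Their Theorems 1 and 5 give the existence condition above, and their Theorem 2 gives a sufficient condition for non-existence. They do not bound the number of fair levels when one exists, and we know of no later work that does. Cummings et al. (2019) and Jagielski et al. (2019) study exact and approximate fairness of private classifiers. Nichani et al. (2026) show that privacy noise can help or harm fairness in classification, depending on the data. Emelianov et al. (2020) study non-private selection from an infinite pool with Gaussian scores of equal mean and unequal variance. There, the favored group switches when half of the pool is selected. The exceptional case of our Theorem 1 comes from the same symmetry.

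In survey statistics, the mechanism is known as rejective sampling (Hájek 1964). Yu (2012) compares its inclusion probabilities across sample sizes when the weights are fixed. Our weights are random, and the ratio comparisons that we need are not preserved by averaging.

If $n\to\infty$ with $m$ and $\epsilon$ fixed, the rescaled gap becomes proportional to an exponential sum. Laguerre's form of Descartes' rule of signs then bounds its zeros by the number of crossings of the two distribution functions (see Jameson 2006). We determine how far this rule holds in a finite pool. Our tools include total positivity (Karlin 1968), the Eulerian formula for logistic derivatives (Minai and Williams 1993), and the half-plane property of elementary symmetric polynomials (see Choe et al. 2004).

**Main contributions.**

- We show that infinitely many fair levels force the qualified members of the two groups to have the same score distribution, if and only if $n\neq 2m$.
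- For distributions that cross once, we find the exact largest privacy budget within which the fair level must be unique. Within this budget, we give a necessary and sufficient condition for perfect fairness.
- We show that uniqueness can fail severely just above this budget, and we extend the rule of signs to any number of crossings.
- We prove that, within this budget, offering fewer positions lowers the fair level.

Section 2 describes the model, and Section 3 counts the fair levels. Section 4 varies the number of positions. Section 5 evaluates the threshold, and Section 6 concludes. All proofs are in the appendix.

## 2 Model

We use the model of Khalili et al. (2021). There are $n$ applicants and $m$ positions, with $1\le m<n$. Applicant $i$ has a score $R_i$ in a finite set $\mathcal R\subset[0,1]$, a protected attribute $A_i\in\{0,1\}$, and a qualification state $Y_i\in\{0,1\}$. The tuples $(R_i,A_i,Y_i)$ are i.i.d. copies of $(R,A,Y)$, whose law we call the *population*. We assume $\Pr\{A=a,Y=1\}>0$ for both $a$. Let $f_R$ be the probability mass function (PMF) of $R$, and let
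$$f^a(\rho)=\Pr\{R=\rho\mid A=a,Y=1\},\qquad \mu_j=\sum_{\rho\in\mathcal R}\rho^j\big(f^0(\rho)-f^1(\rho)\big).$$
Thus $\mu_1$ is the difference between the mean scores of qualified applicants in the two groups.

### 2.1 Selection with the exponential mechanism

Algorithm $\mathscr B_\epsilon$ selects a set $\mathcal G$ of $m$ applicants with probability proportional to $\exp\{\frac{\epsilon}{2}\sum_{j\in\mathcal G}R_j\}$. It is $\epsilon$-differentially private: changing one applicant's data changes the probability of any outcome by a factor of at most $e^\epsilon$.

The rejected set is distributed as the output of $\mathscr B_\epsilon$ with $n-m$ positions and scores $1-R_j$. We therefore assume $m\le n/2$ and write
$$\ell=\ln\frac{n-m}{m}\ge 0 .$$

### 2.2 Fairness metric

**Definition 1 (Fair level).** Let $J_{i,\epsilon}$ indicate that $\mathscr B_\epsilon$ selects applicant $i$, and let
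$$\gamma(\epsilon)=\Pr\{J_{i,\epsilon}=1\mid A_i=0,Y_i=1\}-\Pr\{J_{i,\epsilon}=1\mid A_i=1,Y_i=1\}.$$
A *fair level* is a number $\epsilon>0$ with $\gamma(\epsilon)=0$.

**Definition 2 (Crossings).** For $r\in[0,1)$, let $H(r)=\sum_{\rho>r}(f^0(\rho)-f^1(\rho))$. The population has *$s$ crossings* if $f^0\ne f^1$ and $H$ changes sign exactly $s$ times, ignoring zeros.

Zero crossings means that one group stochastically dominates the other. One crossing is typical when one group has a lower mean and a wider spread, which is the situation that motivates Khalili et al.

### 2.3 Accuracy

Khalili et al. show that the expected fraction of qualified applicants in the selected set increases with $\epsilon$ under the following assumption.

**Assumption 1.** $\Pr\{R=\rho\mid Y=1\}/\Pr\{R=\rho\mid Y=0\}$ is nondecreasing in $\rho$.

Our upper bounds on the number of fair levels do not need this assumption. The counterexamples in Theorems 2–4 all satisfy it.

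## 3 Analysis

Put $t=\epsilon/2$ and $\sigma(x)=1/(1+e^{-x})$. The competitors of applicant 1 have weights $w_j=e^{tR_j}$, $2\le j\le n$. Let $S_i$ be the $i$th elementary symmetric polynomial in these weights, and define
$$\tau_m=\frac{S_m}{S_{m-1}},\qquad T(t)=\ln\tau_m,\qquad k(t,r)=E\{\sigma'(tr-T(t))\}.$$

**Lemma 1 (Random cutoff).**

1. Given the competitors' scores, an applicant with score $r$ is selected with probability $\sigma(tr-T(t))$. Moreover,
$$\gamma(2t)=t\int_0^1k(t,r)H(r)\,dr. \tag{1}$$
2. $T(0)=\ell$, $\;0\le T'\le1$, and $|T^{(j)}|\le\pi\, j!$ for all $j\ge1$.
3. If $t\ge0$ and $m\le n-2$, then $1\le m\tau_m-(m+1)\tau_{m+1}\le e^t$.

Since $k>0$, a population with zero crossings has no fair level.

### 3.1 Can every privacy level be fair?

**Theorem 1.**

1. Suppose $n\ne2m$ and $f^0\ne f^1$. Let $j$ be the smallest index with $\mu_j\neq0$. Then $\sigma^{(j)}(-\ell)\ne0$,
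$$\gamma(\epsilon)=\frac{\sigma^{(j)}(-\ell)\,\mu_j}{j!}\Big(\frac\epsilon2\Big)^j+O(\epsilon^{j+1})\quad\text{as }\epsilon\to0,$$
and there are only finitely many fair levels.
2. Suppose $n=2m$, and both $f_R$ and $f^0-f^1$ are invariant under $\rho\mapsto1-\rho$. Then every $\epsilon>0$ is a fair level.

Part 1 says that the mechanism detects the first moment in which the groups differ, however high its order. The reason is arithmetic. Higher derivatives of $\sigma$ have many real zeros, but none corresponds to a rational acceptance rate other than $1/2$. Part 2 includes populations with one crossing, such as those with $f_R$ uniform and $f^0-f^1\propto(-1,2,-1)$ on $\{0,\frac12,1\}$.

### 3.2 When is the fair level unique?

For $m<n/2$, let $\epsilon^*=\epsilon^*(n,m)$ be the positive solution of
$$\frac{\epsilon^*}{2}+\operatorname{arsinh}\frac{\epsilon^*}{2}=\ln\frac{n-m}{m}. \tag{2}$$

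**Theorem 2.** Let $m<n/2$.

1. Every population with one crossing has at most one fair level in $(0,\epsilon^*]$.
2. For every $\bar\epsilon>\epsilon^*$, some population with one crossing and four score values has at least two fair levels in $(0,\bar\epsilon)$.

The threshold depends only on the acceptance rate $m/n$. Part 1 holds whatever the group sizes, the qualification rates, and the scores of unqualified applicants. Its proof also gives a complete feasibility test.

**Corollary 1.** Suppose the population has one crossing and $0<\epsilon_{\max}\le\epsilon^*$. There is a fair level in $(0,\epsilon_{\max}]$ if and only if $\mu_1\ne0$ and $\mu_1\gamma(\epsilon_{\max})\le0$. In that case, on $(0,\epsilon_{\max}]$, the gap has the sign of $\mu_1$ below the fair level and the opposite sign above it.

Hence the mean scores and one evaluation of $\gamma$ decide feasibility, and bisection finds the only solution. Above $\epsilon^*$, the number of crossings no longer limits the number of fair levels.

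**Theorem 3.** Let $K\ge1$ be an integer.

1. For all $n$ and $m$, some population with one crossing has at least $K$ fair levels at which $\gamma$ changes sign.
2. There is a constant $\ell_K$ such that, whenever $\ell\ge\ell_K$, some population with one crossing has at least $K$ fair levels in $(\epsilon^*,\epsilon^*+26K)$.

As the acceptance rate tends to zero, the interval $(0,\epsilon^*]$ becomes arbitrarily long and still contains at most one fair level. An adjacent interval of fixed length can contain $K$ of them.

### 3.3 Distributions that cross several times

For $s\ge1$, let $\epsilon_s^*$ be the supremum of those $\bar\epsilon$ for which every population with at most $s$ crossings has at most $s$ fair levels in $(0,\bar\epsilon]$. Theorem 2 says that $\epsilon_1^*=\epsilon^*$.

**Theorem 4.** For every $s\ge1$ and $m<n/2$, we have $\epsilon_s^*>0$. Moreover, there is a constant $C_s$, depending only on $s$, such that
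$$\big|\epsilon_s^*-2(\ell-s\ln\ell)\big|\le C_s\qquad\text{whenever }\ell\ge C_s .$$

So the rule of signs always holds under sufficiently strong privacy. At low acceptance rates, each additional crossing shortens its range of validity by about $2\ln\ln(n/m)$.

## 4 Changing the number of positions

In the experiments of Khalili et al., the fair level increases with $m$ and then disappears. Below the threshold, this ordering is forced.

**Theorem 5.** Suppose the population has one crossing and $m+1<n/2$. If there is a fair level $\epsilon_{m+1}\le\epsilon^*(n,m+1)$ with $m+1$ positions, then there is a fair level $\epsilon_m<\epsilon_{m+1}$ with $m$ positions.

Since $\epsilon^*(n,m)$ decreases with $m$, the theorem can be iterated, giving $\epsilon_1<\epsilon_2<\dots<\epsilon_{m+1}$. Thus perfect fairness remains attainable with any smaller number of positions, and with strictly less privacy leakage.

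## 5 Numerical illustration

Table 1 lists solutions of (2).

*Table 1: The largest budget that guarantees at most one fair level under one crossing.*

| Acceptance rate $m/n$ | 40% | 20% | 10% | 5% | 1% | 0.1% |
|---|---|---|---|---|---|---|
| $\epsilon^*$ | 0.41 | 1.44 | 2.38 | 3.33 | 5.66 | 9.33 |

For example, a firm hiring 10 of 1,000 applicants can use Corollary 1 with any budget up to 5.66. The synthetic example of Khalili et al. has $n=10$ and reports fair levels 2.76, 7.78, and 21.11 for $m=1,2,3$. These follow the order in Theorem 5, but they exceed $\epsilon^*$ and are not covered by it.

## 6 Conclusion

We counted the privacy levels at which the exponential mechanism is perfectly fair. For groups that differ, there are finitely many unless half of the pool is selected. They obey a rule of signs up to a threshold governed by the acceptance rate, which we found exactly for one crossing. Two questions remain open: whether Theorem 5 holds above the threshold, and exactly which populations are fair at every level when $n=2m$.

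## Appendix

### Proofs

**Proof of Lemma 1:**

1\. The $m$-sets containing applicant 1 have total weight $e^{tr}S_{m-1}$, and the others have total weight $S_m$. This gives the selection probability. Let $q_t(r)=E\{\sigma(tr-T)\}$, so that $\partial_rq_t=tk$. The competitors are independent of applicant 1, so $\gamma(2t)=\sum_\rho(f^0(\rho)-f^1(\rho))q_t(\rho)$. Substituting $q_t(\rho)=q_t(0)+t\int_0^\rho k\,dr$ gives (1).

2\. We have $T(0)=\ln\big[\binom{n-1}{m}/\binom{n-1}{m-1}\big]=\ell$. Let $p_j=\partial\ln\tau_m/\partial\ln w_j$. Writing $\hat S_i$ for the polynomials with $w_j$ omitted,
$$\tau_m=\frac{\hat S_m+w_j\hat S_{m-1}}{\hat S_{m-1}+w_j\hat S_{m-2}}.$$
Newton's inequality $\hat S_{m-1}^2\ge\hat S_m\hat S_{m-2}$ gives $p_j\ge0$. Since $\tau_m$ is homogeneous of degree one, $\sum_jp_j=1$. Hence $T'=\sum_jp_jR_j\in[0,1]$.

If finitely many complex numbers $w_j$ have positive real part, none of their elementary symmetric polynomials vanishes. Indeed, by the Gauss–Lucas theorem, all zeros of the nonconstant derivatives of $\prod_j(z+w_j)$ have negative real part.

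For complex $t$ with $|\operatorname{Im}t|<\pi/2$, it follows that $S_m$ and $S_{m-1}$ are nonzero, and that $S_m+w_1S_{m-1}\ne0$ whenever $\operatorname{Re}w_1>0$. Thus $\operatorname{Re}\tau_m\ge0$, and $T$ is analytic in this strip with $|\operatorname{Im}T|\le\pi/2$. For real $t$ and $j\ge1$, Cauchy's formula gives
$$\frac{|T^{(j)}(t)|}{j!}=\frac1\pi\Big|\int_0^{2\pi}\operatorname{Im}\big(T(t+e^{i\theta})\big)\,e^{-ij\theta}\,d\theta\Big|\le\pi .$$

3\. Apply the identity $\sum_jw_j^2\,\partial S_i/\partial w_j=S_1S_i-(i+1)S_{i+1}$ with $i=m$ and $i=m-1$. It gives $m\tau_m-(m+1)\tau_{m+1}=\sum_jp_jw_j\in[1,e^t]$. ∎

The next lemma lets us choose the competitors and the group difference separately. Let $f$ be a finitely supported PMF on $[0,1]$. Let $\delta\neq0$ be a finitely supported function on $[0,1]$ with sum zero, and put $H(r)=\sum_{\rho>r}\delta(\rho)$. Every nonzero right-continuous step function on $[0,1)$ arises in this way. With competitors drawn from $f$, define
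$$\Gamma(t)=\sum_\rho\delta(\rho)q_t(\rho)=t\int_0^1k(t,r)H(r)\,dr .$$

**Lemma 2 (Realization).** Suppose $\Gamma$ is nonzero at finitely many given points $t_i>0$. There is a population satisfying Assumption 1, with $\mathcal R=\operatorname{supp}f\cup\operatorname{supp}\delta\cup\{0,1\}$, such that $f^0-f^1$ is a positive multiple of $\delta$ and each $\gamma(2t_i)$ has the sign of $\Gamma(t_i)$.

**Proof of Lemma 2:** Choose $f_R$ positive on $\mathcal R$ and close enough to $f$ to preserve the signs. Set $\Pr\{Y=1\mid R=\rho\}=(1+\rho)/3$, which ensures Assumption 1. Let $f_+$ be the PMF of $R$ given $Y=1$. For small $\eta>0$, set
$$\Pr\{A=0\mid R=\rho,Y=1\}=\tfrac12+\eta\,\delta(\rho)/f_+(\rho),$$
and assign $A$ arbitrarily when $Y=0$. Then $f^0-f^1=4\eta\delta$. ∎

**Proof of Theorem 1:**

1\. The index $j\ge1$ exists because a Vandermonde matrix is invertible. Among the derivatives of $tr-T(t)$ at $t=0$, only the first involves $r$. By the chain rule, $\partial_t^iq_t(r)|_{t=0}$ is therefore a polynomial in $r$ of degree at most $i$, whose coefficient of $r^i$ is $\sigma^{(i)}(-\ell)$. Summing against $f^0-f^1$ gives the expansion.

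By induction, with $z=e^x$,
$$\sigma^{(j)}(x)=\frac{zP_j(-z)}{(1+z)^{j+1}},\qquad P_1=1,\quad P_{j+1}(u)=(1+ju)P_j(u)+u(1-u)P_j'(u).$$
These are the Eulerian polynomials. The recurrence shows that $P_j$ is monic of degree $j-1$, with integer coefficients and constant term 1. Its only possible rational roots are thus $\pm1$. At $x=-\ell$, the number $z=m/(n-m)$ is a rational in $(0,1)$, so $\sigma^{(j)}(-\ell)\ne0$.

In particular, $\gamma\not\equiv0$. After its positive denominators are cleared, $\gamma$ becomes a nonzero finite sum $\sum_ib_ie^{\lambda_i\epsilon}$ with real coefficients and exponents. By Rolle's theorem and induction on the number of terms, such a sum has finitely many real zeros.

2\. Passing to the rejected set and using the symmetry of $f_R$ gives $q_t(r)+q_t(1-r)=1$. Since $f^0-f^1$ is symmetric, $2\gamma(2t)=\sum_\rho(f^0(\rho)-f^1(\rho))=0$. ∎

**Proof of Theorem 2:**

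Let $t^*=\epsilon^*/2$, so that $t^*=\sinh(\ell-t^*)$. For fixed $(t,r)$, define the random variables $x=T-tr$ and $y=\tanh(x/2)$, and put
$$E^*\{Z\}=\frac{E\{\sigma'(x)Z\}}{E\{\sigma'(x)\}},\qquad \bar y=E^*\{y\},\qquad \phi=\frac{1-y^2}{2}+y(\bar y-y).$$
The function $\sigma'$ is even, $\sigma''(x)=-y\sigma'(x)$, and $dy/dx=(1-y^2)/2$. It follows that
$$\partial_r\ln k=t\bar y,\qquad \partial_\theta\bar y=E^*\{\phi\,\partial_\theta x\} \tag{3}$$
for any parameter $\theta$ on which $x$ depends smoothly. Hence
$$\partial_t\partial_r\ln k=\bar y-t\,E^*\{(r-T')\phi\}. \tag{4}$$

1\. Let $0\le t<t^*$ and $B=1/\sinh(\ell-t)$, so that $tB<1$. Lemma 1 gives $x\ge\ell-t>0$. Therefore $0<y<1$ and
$$1-y\le\frac{1-y^2}{2y}=\frac1{\sinh x}\le B .$$
In particular, $y-\bar y\le1-\bar y\le B$.

We bound the negative and positive parts of $\phi$ separately. First, $-\phi\le y(y-\bar y)\le By$, so $E^*\{\phi_-\}\le B\bar y$. Second, $y(\bar y-y)\le\bar y(\bar y-y)$, so
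$$\phi\le By+\bar y(\bar y-y).$$
The right side is nonnegative. This is clear if $y\le\bar y$, and otherwise $\bar y(y-\bar y)\le yB$. It therefore also bounds $\phi_+$, which gives $E^*\{\phi_+\}\le B\bar y$.

Since $r-1\le r-T'\le r$,
$$E^*\{(r-T')\phi\}\le rE^*\{\phi_+\}+(1-r)E^*\{\phi_-\}\le B\bar y .$$
By (4), $\partial_t\partial_r\ln k\ge\bar y(1-tB)>0$ on $[0,t^*)\times[0,1]$.

After swapping the groups if necessary, there is $c\in(0,1)$ with $H(r)(r-c)\ge0$ for all $r$. Define
$$\Phi(t)=\int_0^1H(r)\,\frac{k(t,r)}{k(t,c)}\,dr. \tag{5}$$
On $[0,t^*]$, the ratio is strictly increasing in $t$ when $r>c$ and strictly decreasing when $r<c$. Thus $\Phi$ is strictly increasing there. By (1), $\gamma(2t)$ has the sign of $\Phi(t)$ for $t>0$, so it has at most one zero in $(0,t^*]$.

2\. Let $\bar t=\bar\epsilon/2$, and let $f$ be the point mass at 0. Then $T\equiv\ell$, and (4) becomes
$$\partial_t\partial_r\ln k=\tfrac12(1-y^2)\big(\sinh(\ell-tr)-tr\big),$$
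which has the sign of $t^*-tr$. Choose $h\in(0,\frac12)$ with $t^*/(1-2h)<\bar t$, and put
$$\lambda(t)=\int_{1-h}^1k(t,r)\,dr\Big/\int_{1-2h}^{1-h}k(t,r)\,dr .$$
The derivative of $\ln\lambda$ is a weighted average of $\partial_t\ln k$ over the upper interval, minus one over the lower interval. So $\lambda$ is strictly increasing on $[0,t^*]$ and strictly decreasing on $[t^*/(1-2h),\bar t]$.

Choose $\lambda_0$ strictly between $\max\{\lambda(0),\lambda(\bar t)\}$ and $\max_{[0,\bar t]}\lambda$. Let $H$ equal $-\lambda_0$ on $[1-2h,1-h)$, equal 1 on $[1-h,1)$, and vanish elsewhere. Then $\Gamma$ has signs $-,+,-$ at three increasing points of $(0,\bar t]$. Lemma 2 gives the required population, with $\mathcal R=\{0,1-2h,1-h,1\}$. ∎

**Proof of Corollary 1:**

The statement is unchanged by swapping the groups, so we may use (5). Since $k(0,r)$ is constant, $\Phi(0)=\int_0^1H=\mu_1$. The strictly increasing function $\Phi$ has a zero in $(0,\epsilon_{\max}/2]$ exactly when $\Phi(0)<0\le\Phi(\epsilon_{\max}/2)$. This is the stated condition, and the sign pattern follows from monotonicity. ∎

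**Proof of Theorem 3:**

1\. Let $q_\infty=\lim_{t\to\infty}q_t$. This is the selection probability when the top $m$ applicants are chosen with uniform tie-breaking. For a PMF $f$ with an atom at $\frac12$, and for $t\in(0,\infty]$, put
$$\lambda_f(t)=\frac{q_t(1/2)-q_t(0)}{q_t(1)-q_t(0)}\in(0,1).$$
We show by induction on $N$ that there are such an $f$ and points $t_1<\dots<t_N$ with $(-1)^i(\lambda_f(t_i)-\lambda_f(\infty))>0$ for all $i$. The case $N=0$ is trivial.

Given $f$, form $\tilde f$ by moving mass $\eta\in(0,f(\frac12))$ from $\frac12$ to $\frac12+\xi$, where $0<|\xi|<\frac12$. This leaves $q_\infty(0)$ and $q_\infty(1)$ unchanged. It strictly lowers $q_\infty(\frac12)$ if $\xi>0$ and strictly raises it if $\xi<0$. The change depends only on $\eta$ and the sign of $\xi$, and it tends to zero with $\eta$.

Choose the sign so that $(-1)^{N+1}(\lambda_f(\infty)-\lambda_{\tilde f}(\infty))>0$. Taking $\eta$ small, and then $t_{N+1}$ large, gives
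$$(-1)^i\big(\lambda_f(t_i)-\lambda_{\tilde f}(\infty)\big)>0\qquad(1\le i\le N+1).$$
Finally, $\lambda_{\tilde f}(t_i)\to\lambda_f(t_i)$ as $\xi\to0$, which completes the induction.

Take $N=K+1$ and $\lambda_0=\lambda_f(\infty)$. Let $H=1-\lambda_0$ on $[0,\frac12)$ and $H=-\lambda_0$ on $[\frac12,1)$. Then $\Gamma(t)=(q_t(1)-q_t(0))(\lambda_f(t)-\lambda_0)$ alternates in sign at the $t_i$. Lemma 2 and the analyticity of $\gamma$ finish the proof.

2\. *Step 1.* We find finitely many $\nu_i>0$ and distinct $\rho_i\in(0,1)$ such that, with $M(v)=1+\sum_i\nu_ie^{\rho_iv}$, the function $v-2e^v/M(v)$ alternates strictly in sign at $K+1$ points of $[6K,12K]$.

Let $P(z)=\sum_{j=0}^K\psi_jz^j$ be $2^{-K}$ times the monic Chebyshev polynomial of degree $K$ for $[\frac14,\frac12]$. Its roots lie in this interval, so $|\psi_j|\le1$. It takes the values $\pm2\cdot32^{-K}$ alternately at $K+1$ points of the interval.

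Put $d=\ln2/(6K)$, so that $(K+1)d<1$. Let $\psi=\psi_j$ on $[jd,(j+1)d)$ for $0\le j\le K$, and $\psi=0$ elsewhere. Define
$$M_0(v)=1+\int_0^1(2+\psi(u))\,e^{(1-u)v}\,du .$$
With $z=e^{-dv}$, integration gives
$$ve^{-v}M_0(v)-2=(1-z)P(z)+(v-2)e^{-v}.$$
As $v$ ranges over $[6K,12K]$, $z$ ranges over $[\frac14,\frac12]$. At the $K+1$ extremal points, the first term has absolute value at least $32^{-K}$. The second is positive and at most $6Ke^{-6K}<32^{-K}$. So the signs alternate. Replacing the integral by a fine midpoint sum gives $M$.

*Step 2.* Let $t_0=\ell-\ln\ell$. For large $\ell$, let $f$ put mass $\nu_ie^{-t_0\rho_i}$ at each $\rho_i$ and the remaining mass at 0. Fix $v$ and put $t=t_0+v$, so that $e^t=e^v(n-m)/(m\ell)$. All limits below are along an arbitrary sequence of pairs $(n,m)$ with $\ell\to\infty$.

We have $E\{w_2\}\to M(v)$, and the variance of $S_1/(n-1)$ is at most $e^tE\{w_2\}/(n-1)\to0$. Summing part 3 of Lemma 1 gives
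$$0\le S_1-m\tau_m\le me^t=e^v(n-m)/\ell .$$
Since $(n-1)/(n-m)\to1$, it follows that $e^{T-\ell}=m\tau_m/(n-m)\to M(v)$ in probability.

Now take $r=1$ in the notation of (3). The variable $\ell e^{-x}=e^{v+\ell-T}$ is at most $e^v$ and converges in probability to $e^v/M(v)$. Hence $\ell\sigma'(x)$ and $\ell(1-y)/2$ are bounded and have the same limit. By bounded convergence, $\ell(1-\bar y)\to2e^v/M(v)$, and so
$$\partial_r\ln k(t,1)-t_0=v-t(1-\bar y)\;\longrightarrow\;v-\frac{2e^v}{M(v)} .$$

*Step 3.* Fix $(n,m)$ with $\ell$ so large that the left side alternates in sign at the points from Step 1. Let $H$ equal $-e^{t_0h}$ on $[1-2h,1-h)$, equal 1 on $[1-h,1)$, and vanish elsewhere. As $h\to0$,
$$\int_0^1kH\,dr=h^2k(t,1)\big(\partial_r\ln k(t,1)-t_0\big)+O(h^3).$$
For small $h$, Lemma 2 therefore gives $K$ fair levels $2t$ with $t\in(t_0+6K,t_0+12K)$. By (2), $t^*=t_0-\ln2+o(1)$. For large $\ell$, these values of $t$ thus lie in $(t^*,t^*+13K)$. ∎

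**Proof of Theorem 4:**

*Step 1: a sufficient condition.* We use the following classical fact (Pólya 1922; Karlin and Studden 1966, Chapter XI). Let $u_0,\dots,u_j$ be smooth on an interval, and suppose that the Wronskian of $u_0,\dots,u_i$ has no zero there for each $i\le j$. Then $\det[u_a(x_b)]\ne0$ for all distinct $x_0,\dots,x_j$ in the interval.

Put $W_j(t,r)=\det[\partial_t^a\partial_r^bk]_{0\le a,b\le j}$. We claim that $\epsilon_s^*\ge2\bar t$ if $W_0,\dots,W_s$ have no zero on $[0,\bar t]\times[0,1]$.

Applying the fact in $r$ shows that $\det[\partial_t^ak(t,r_b)]_{0\le a,b\le j}\ne0$ for all $j\le s$ and distinct $r_b$. Applying it in $t$ then shows that $\det[k(t_a,r_b)]_{0\le a,b\le j}\ne0$ for distinct $t_a$ and distinct $r_b$. For fixed $t_a$, this determinant has constant sign on the connected set $r_0<\dots<r_j$.

Suppose the population has $j\le s$ crossings. Choose $c_1<\dots<c_j$ such that $H(r)\prod_i(r-c_i)$ does not change sign. Suppose $2t_0,\dots,2t_j$ are distinct fair levels in $(0,2\bar t]$. Let $V(r)$ be the determinant with rows
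$$\big(k(t_a,r),\,k(t_a,c_1),\dots,k(t_a,c_j)\big),\qquad 0\le a\le j.$$
Sorting the columns shows that $V(r)\prod_i(r-c_i)$ has a fixed strict sign away from the $c_i$. Hence $\int VH\ne0$. But $V$ is a linear combination of the functions $k(t_a,\cdot)$, so (1) gives $\int VH=0$. This contradiction proves the claim.

*Step 2: positivity.* As in the proof of Theorem 1, $\partial_t^ak(0,r)$ is a polynomial of degree $a$ with leading coefficient $\sigma^{(a+1)}(-\ell)\neq0$. The matrix defining $W_j(0,r)$ is therefore triangular, and
$$W_j(0,r)=\prod_{a=0}^ja!\,\sigma^{(a+1)}(-\ell)\ne0 .$$
This value does not depend on the population. By part 2 of Lemma 1, $|\partial_tW_j|$ is bounded on $[0,1]^2$ by a constant depending only on $j$. So Step 1 applies with one $\bar t>0$ for all populations.

*Step 3: lower bound.* Write $\sigma'(x)=e^x(1+\beta(x))$, where $\beta(x)=(1+e^x)^{-2}-1$. The function $\beta$ and each of its derivatives are bounded in absolute value by a constant times $e^x$. We have
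$$k=e^{tr}E\{e^{-T}\}(1+g),\qquad g(t,r)=\frac{E\{e^{-T}\beta(tr-T)\}}{E\{e^{-T}\}} .$$
The derivatives of $T$ are bounded by Lemma 1, and $tr-T\le t-\ell$. Thus, for $0\le a,b\le s$,
$$\partial_t^a\partial_r^bg=O_s\big((1+t)^se^{t-\ell}\big).$$

By Leibniz's rule, multiplying $k$ by a positive function of $t$ alone, or of $r$ alone, preserves the sign of $W_j$. At a given point $(t_1,r_1)$, we may therefore replace $k$ by $e^{(t-t_1)(r-r_1)}(1+g)$. Its matrix of derivatives at that point is
$$\operatorname{diag}(0!,\dots,j!)+O_s\big((1+t_1)^se^{t_1-\ell}\big).$$
So $W_0,\dots,W_s$ are positive for $0\le t_1\le\ell-s\ln(1+\ell)-C$, where $C$ depends only on $s$. Step 1 gives the lower bound.

*Step 4: upper bound.* Let $c=\frac32(2\ln2)^{-s}$, and choose $v_0$ with $ce^{v_0}(e-1)^s=s!$. Let $\Pi$ be the polynomial of degree $s$ that interpolates $ce^v$ at $v_0,v_0+1,\dots,v_0+s$. By the choice of $v_0$, it is monic. By the interpolation remainder formula, $\Pi(v)-ce^v$ alternates strictly in sign at the $s+2$ points $v_0-\frac12+i$, $0\le i\le s+1$.

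Put $t_0=\ell-s\ln\ell$ and $h=\ln2/t_0$, and define $\delta_0,\dots,\delta_{s+1}$ by
$$Q(z)=(1-z)\Big(\frac h2\Big)^s\,\Pi\Big(\frac{1-2z}{h}\Big)=\sum_{j=0}^{s+1}\delta_jz^j .$$
The $\delta_j$ sum to zero. As $\ell\to\infty$, they converge to the coefficients of $(1-z)(\frac12-z)^s$. For large $\ell$, set $\delta(1-jh)=\delta_j$, and let $f$ be the point mass at 0. The corresponding $H$ has at most $s+1$ nonzero steps, and so at most $s$ sign changes.

Fix $v$, and put $t=t_0+v$, $z=e^{-th}=\frac12e^{-vh}$, and $\zeta=e^{t-\ell}=e^v\ell^{-s}$. The expansion $\sigma(x)=e^x-e^{2x}+O(e^{3x})$ gives
$$\Gamma(t)=\zeta Q(z)-\zeta^2Q(z^2)+O(\zeta^3).$$
Since $(1-2z)/h\to v$, $\;Q(z^2)\to\frac34\,4^{-s}$, and $\ell h\to\ln2$,
$$\frac{\Gamma(t)}{\zeta\,(h/2)^s}\;\longrightarrow\;\frac12\big(\Pi(v)-ce^v\big).$$
For large $\ell$, Lemma 2 gives a population with at most $s$ crossings and at least $s+1$ fair levels below $2(t_0+v_0+s+\frac12)$. ∎

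**Proof of Theorem 5:**

In this proof, $\ell$ and $t^*$ refer to $m+1$ positions. Subscripts on $k$ and $\Phi$ give the number of positions. Fix $0<t\le t^*$ and $r\in[0,1]$. We first show that
$$\partial_r\ln k_m>\partial_r\ln k_{m+1}. \tag{6}$$

Let $\omega=m\tau_m-(m+1)\tau_{m+1}$. For $0\le\theta\le\ln\frac{m+1}{m}$, put
$$\tau(\theta)=e^\theta\tau_{m+1}+(e^\theta-1)\omega,\qquad x=\ln\tau(\theta)-tr .$$
Then $\tau(\theta)$ runs from $\tau_{m+1}$ to $\tau_m$, and $\partial_\theta x=1+\alpha$ with $\alpha=\omega/\tau(\theta)$. Define $y$, $E^*$, and $\phi$ from this $x$ as before. By (3), it suffices to prove $E^*\{(1+\alpha)\phi\}>0$ for each $\theta$.

By Lemma 1, $\tau(\theta)\in[L,Le^t]$, where $L=e^{\theta+\ell}+e^\theta-1\ge e^\ell\ge e^t$. So $x\in[x_1,x_1+t]$, where
$$x_1=\ln L-tr\ge\ell-t\ge\operatorname{arsinh}t .$$
Put $u=1-y=2/(1+e^x)$, $\;u_1=2/(1+e^{x_1})$, and $\bar u=E^*\{u\}$. Then $0<u\le u_1<1$, and
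$$0<\alpha\le\frac{L}{\tau(\theta)}=e^{x_1-x}\le\frac{u}{u_1},\qquad \phi=(2u-\bar u)+u\big(\bar u-\tfrac32u\big).$$
As a function of $u$, $\phi$ is concave, and it is positive at $u=\bar u/2$ and at $u=1$. Thus $\phi>0$ when $u\ge\bar u/2$. When $u<\bar u/2$, the formula gives $\phi_-\le\bar u-2u$.

*Case 1: $x_1<\ln2$.* Then $t<\sinh(\ln2)=\frac34$, so
$$\frac u{u_1}\ge\frac{1+e^{x_1}}{1+e^{x_1+t}}\ge\frac{3}{1+2e^{3/4}}>\frac12 .$$
Hence $u>\bar u/2$, and $\phi$ is always positive.

*Case 2: $x_1\ge\ln2$.* Then $u_1\le\frac23$. We have
$$E^*\{\phi\}=\bar u+\bar u^2-\tfrac32E^*\{u^2\}\ge\bar u\big(1-\tfrac32u_1+\bar u\big),\qquad \alpha\phi_-\le\frac{u(\bar u-2u)_+}{u_1}\le\frac{\bar u^2}{8u_1}.$$
Therefore
$$E^*\{(1+\alpha)\phi\}\ge\bar u\Big[\big(1-\tfrac32u_1\big)+\bar u\Big(1-\frac1{8u_1}\Big)\Big].$$
If $u_1>\frac18$, the first term in brackets is nonnegative and the second is positive. If $u_1\le\frac18$, the bracket is at least $1-\frac3{16}-\frac18>0$. This proves (6).

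Orient the groups as in (5). Integrating (6) from $c$ to $r$ shows that $\Phi_m(t)>\Phi_{m+1}(t)$. Now take $t=\epsilon_{m+1}/2$, so that $\Phi_{m+1}(t)=0$. Since $\Phi_{m+1}$ is strictly increasing on $[0,t^*]$,
$$\Phi_m(0)=\mu_1=\Phi_{m+1}(0)<0<\Phi_m(t).$$
So $\Phi_m$ vanishes in $(0,t)$, which gives a fair level $\epsilon_m<\epsilon_{m+1}$. ∎
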